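# Exact Convergence Rates of GANs with a Hybrid Loss for Behavior Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) methods that constrain the policy through an explicit behavior density depend on the accuracy of that density. For a GAN trained with an integral probability metric (IPM) plus $\lambda$ times the negative log-likelihood, Zhang, Zhang, Wang and Jing proved the rate $n^{-1/2}$ in both the IPM and the Kullback–Leibler (KL) divergence when $\lambda$ is constant. We determine the worst-case order of both errors for every $\lambda\in[0,\infty]$, with matching upper and lower bounds. Under their hypotheses, with smoothness $m_1$ in dimension $d$, the KL rate improves to the minimax rate $n^{-2m_1/(2m_1+d)}$ at no cost in the IPM. This happens for exactly one order of $\lambda$, and a data-driven weight achieves the same rates. We also solve the problem when the generator and discriminator classes are full Sobolev balls. There, in an explicit range of smoothness, neither the GAN nor maximum likelihood is optimal for both errors, but their hybrid is.

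## 1 Introduction

An offline RL agent learns from a fixed dataset and has to avoid actions that the data do not support. One approach is to estimate the density of the logged state-action pairs and optimize only where it is large. The CPED method of Zhang et al. (2023) does this with a Flow-GAN (Grover et al., 2018), whose objective adds an adversarial loss to $\lambda$ times a negative log-likelihood.

The statistical basis of CPED is Theorem 4.1 of Zhang et al. (2023). For generator and discriminator classes of Sobolev smoothness $m_1,m_2>d/2$ and constant $\lambda$, it bounds the IPM error and the KL error by $O_{\mathbb P}(n^{-1/2})$. The first rate is optimal. The second is polynomially slower than the minimax rate and does not improve with smoothness. The theorem also leaves open how to choose $\lambda$, and whether combining the two losses gains anything.

In this work we answer these questions by computing the worst-case risk as a function of $n$ and $\lambda$. Our contributions are the following.

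- Under the hypotheses of Zhang et al., the estimator is minimax for both errors if and only if $\lambda\asymp n^{(2m_1-d)/(4m_1+2d)}$. A rule that does not use $m_1$ attains the same rates.
- For every other weight we find the exact loss in rate. In particular, the KL rate $n^{-1/2}$ is the true cost of a constant weight.
- For full Sobolev balls we obtain different exact rates. Take $d=1$ and $m_1=m_2=2$. A GAN, or a hybrid with constant weight, has KL risk $n^{-3/4}$, and maximum likelihood has IPM risk $n^{-4/9}$. The optimal pair $(n^{-4/5},n^{-1/2})$ is attained exactly when $n^{3/10}\lesssim\lambda\lesssim n^{3/8}$.
- At interior points of the ball, every weight gives the minimax KL rate and efficient estimates of smooth linear functionals.

## 2 Related Work

**Hybrid Training.** Grover et al. (2018) introduced the hybrid loss and observed on MNIST that it can outperform both of its components. The closest theoretical result is that of Zhang et al. (2023), whose basic inequality is the starting point of our upper bounds. We know of no earlier lower bound for this estimator that depends on $\lambda$.

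**Adversarial Density Estimation.** Minimax rates under Sobolev and Besov IPMs are due to Liang (2021), Singh et al. (2018) and Uppal et al. (2019). Stéphanovitch et al. (2024) use interpolation inequalities to show that a GAN with suitably constructed classes is optimal, up to logarithms, for a range of Hölder IPMs at once. We use interpolation in the same spirit. Puchkin et al. (2024) obtain the minimax Jensen–Shannon rate, up to logarithms, for the original GAN loss. These objectives have no likelihood term.

**Maximum Likelihood and the Plug-in Property.** The nonparametric rate of maximum likelihood over smooth classes is classical (van de Geer, 2000). So is the existence of estimators that combine this rate with root-$n$ accuracy on a class of test functions (Bickel and Ritov, 2003). Nickl (2007) proved the latter property for maximum likelihood at interior points of a Sobolev ball; see also Gach and Pötscher (2011). We borrow his idea of testing the likelihood equations against a test function multiplied by a density. We extend the conclusion to every weight, and show by how much it fails for maximum likelihood over the whole ball. For Gaussian least squares, Wei et al. (2018) showed that the $L_2$ rate changes near extreme points of an ellipsoid. Our lower bounds for full balls use such points.

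## 3 Density Estimation Framework

### 3.1 Problem Settings

We observe independent state-action pairs $X_1,\dots,X_n$ with density $p^*$ on $\Omega=[0,1]^d$, and we identify measures with their densities. Let $(\phi_k)_{k\ge0}$ be an orthonormal basis with $\phi_0=1$: either the trigonometric basis ordered by frequency, or a sufficiently regular wavelet basis ordered by level. For a function or signed measure $f$, put
$$f_k=\langle f,\phi_k\rangle,\qquad \|f\|_r^2=f_0^2+\sum_{k\ge1}k^{2r}f_k^2 .$$
The corresponding space $W^r$ is the Sobolev space of smoothness $rd$, and $\|\cdot\|_0$ is the $L_2$ norm. Throughout,
$$a=m_1/d>1/2,\qquad b=m_2/d>1/2 .$$

Let $\mathcal B_R=\{1+\theta:\theta_0=0,\ \|\theta\|_a\le R\}$, and define $R_0$ by $1/R_0=\sup\{\|\theta\|_\infty:\theta_0=0,\ \|\theta\|_a\le1\}$. Fix $0<R<R_0$, so that $\mathcal B_R$ consists of densities with values in $[1-R/R_0,2]$.

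An *instance* consists of a generator class $\mathcal Q$, a discriminator class $\mathcal F$ and a true density $p^*\in\mathcal Q$. We consider three settings.

- **Setting I.** $\mathcal Q$ is a uniformly closed set of densities. Each $p\in\mathcal Q$ satisfies $\|p\|_a\le R_1$ and $p=p^*e^g$ with $\|g\|_a\le R_1$. The class $\mathcal F$ is a nonempty symmetric subset of the unit ball of $W^b$.
- **Setting II.** In addition, $\mathcal F$ is the whole unit ball and $p^*\ge1/R_1$.
- **Setting III.** In addition, $\mathcal Q=\mathcal B_R$.

The constant $R_1$ is taken large enough that every $p^*\in\mathcal B_R$ is allowed in Setting III.

Setting I is that of Zhang et al. (2023), without their symmetry condition on $\mathcal Q$. Closedness only ensures that minimizers exist. Changing the radius of $\mathcal F$ amounts to rescaling $\lambda$.

### 3.2 GAN with the Hybrid Loss

Let $\hat\mu_n$ be the empirical measure, and let $P_N$ keep the coefficients with $k\le N$. Put $\tilde\mu_n=P_M\hat\mu_n$, for any deterministic $M\in[n^{1/(2a+1)},\infty]$. The choice $M=\infty$ gives the empirical measure itself. With $d_{\mathcal F}(\mu,\mu')=\sup_{f\in\mathcal F}\langle\mu-\mu',f\rangle$, the estimator is
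$$\hat p_\lambda\in\arg\min_{p\in\mathcal Q}\Big\{d_{\mathcal F}(p,\tilde\mu_n)-\lambda\int\log p\,d\hat\mu_n\Big\}.\tag{1}$$
The case $\lambda=0$ is the GAN, and $\lambda=\infty$ denotes maximum likelihood. We abbreviate $\mathrm{KL}(p^*\|p)$ to $\mathrm{KL}(p)$.

## 4 Theoretical Analysis

Section 4.1 gives the rates of (1), and Section 4.2 applies them to the safe region of CPED.

### 4.1 Exact Rates of GAN with the Hybrid Loss

Define
$$\epsilon_n=n^{-\frac a{2a+1}},\qquad \eta_n=n^{-\frac{2a}{4a+1}},\qquad \alpha=4ab+a+b,\qquad\beta=4ab+b-a .$$
The minimax rates are $\epsilon_n^2$ for the KL error and $n^{-1/2}$ for the IPM error. The formal version of the next theorem is in Appendix A, and its proof is in Appendices B and C.

**Theorem 4.1 (Informal).** *Uniformly in $\lambda\in[0,\infty]$, the worst-case risks of $\hat p_\lambda$ have exactly the following orders.*

| Setting | $\mathbb E\,\mathrm{KL}(\hat p_\lambda)$ | $\mathbb E\,d_{\mathcal F}(\hat p_\lambda,p^*)$ |
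|---|---|---|
| I | $\epsilon_n^2+\min\{1,\ \frac1{\lambda\sqrt n}\}$ | $n^{-1/2}+\min\{\epsilon_n,\ \lambda\epsilon_n^2\}$ |
| II | $\epsilon_n^2+\min\{n^{-\frac a{a+b}},\ \frac1{\lambda\sqrt n}\}$ | $n^{-1/2}+\min\{\epsilon_n,\ \lambda\epsilon_n^2\}$ |
| III | $\epsilon_n^2+\min\{n^{-\frac{2a+b}{2a+2b}},\ \frac1{\lambda\sqrt n}\}$ | $n^{-1/2}+\eta_n\min\{1,\ \lambda\eta_n\}^{\beta/\alpha}$ |

Comparing exponents identifies all optimal weights. Put
$$\lambda_n^-=n^{\frac{2a-1}{4a+2}},\qquad\lambda_n^+=n^{\frac{4ab-a-b}{2\beta}} .$$
Since $b>1/2$, the second exponent is strictly larger than the first.

**Corollary 4.2.** *In Settings I and II, both risks are minimax if and only if $\lambda\asymp\lambda_n^-$. In Setting III, both are minimax if and only if*

- *$\lambda_n^-\lesssim\lambda\lesssim\lambda_n^+$, when $\frac d{2m_1}+\frac d{m_2}<1$;*
- *$\lambda\lesssim\lambda_n^+$, when $\frac d{2m_1}+\frac d{m_2}\ge1$.*

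*Remark 4.1.* The two losses fail for opposite reasons. The discriminator gives up high-frequency signal in order to fit noise in the first few coefficients. The likelihood gives up accuracy at lower frequencies in order to fit high-frequency noise. An intermediate weight prevents both.

*Remark 4.2.* As usual for worst-case risk, the hardest instance may depend on $n$ and $\lambda$. For constant $\lambda$, Appendix C.1 also gives a fixed one-parameter model with KL error of order $n^{-1/2}$.

The weight can be chosen without knowing $m_1$ or $R_1$, by a version of the discrepancy principle of Morozov (1966). Let $\kappa_b^2=\sup_x\sum_{k\ge1}k^{-2b}\phi_k(x)^2$, which is finite. The remaining results of this section are proved in Appendix D.

**Theorem 4.3.** *In Setting I, let $\tilde\mu_n=\hat\mu_n$, $0<\delta<1/2$ and $t=\kappa_b/\sqrt{\delta n}$. Start from $\lambda=n$ and halve $\lambda$ until $d_{\mathcal F}(\hat p_\lambda,\hat\mu_n)\le2t$. With probability at least $1-2\delta$, the rule stops and its output $\hat p$ satisfies*
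$$d_{\mathcal F}(\hat p,p^*)\le3t,\qquad\mathrm{KL}(\hat p)\le C\epsilon_n^2/\delta .$$

In Setting III, the dependence on $\lambda$ comes from densities at or near the boundary of the ball.

**Theorem 4.4.** *In Setting III, fix $p^*$ with $\|p^*-1\|_a<R$. Then*
$$\sup_{\lambda\in[0,\infty]}\mathrm{KL}(\hat p_\lambda)=O_{\mathbb P}(\epsilon_n^2),\qquad\sup_{\lambda\in[0,\infty]}d_{\mathcal F}(\hat p_\lambda,\hat\mu_n)=O_{\mathbb P}\big(n^{-\frac{a+\min(a,b)}{2a+1}}\big)=o_{\mathbb P}(n^{-1/2}).$$
*In particular, for any choice of weights and any $f\in W^b$, $\sqrt n\langle\hat p_\lambda-p^*,f\rangle$ converges in law to $N(0,\mathrm{Var}f(X_1))$.*

### 4.2 Convergence of the Safe Region

For a threshold $s$, CPED optimizes its policy within $\mathcal S_s(\hat p_\lambda)$, where $\mathcal S_s(p)=\{x:-\log p(x)<s\}$.

**Proposition 4.5.** *In Setting I, suppose $p^*\ge1/R_1$ and $\lambda\gtrsim\lambda_n^-$. There are $\xi_n=O_{\mathbb P}(n^{-(2a-1)/(4a+2)})$ such that, for all $s$,*
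$$\mathcal S_{s-\xi_n}(p^*)\subset\mathcal S_s(\hat p_\lambda)\subset\mathcal S_{s+\xi_n}(p^*).$$

The same argument applied to the KL rate $n^{-1/2}$ gives only the margin $n^{-(2a-1)/(8a)}$.

## 5 Conclusion and Future Work

We have determined the worst-case KL and IPM risks of the hybrid estimator for every weight, and with them all weights that are minimax for both. Like the theorem they improve, our results concern exact minimizers in well-specified models with $m_1,m_2>d/2$. Lower smoothness, misspecification and the optimization error of trained flows remain to be studied.

# Appendix

## A Preliminaries and the formal theorem

Unless stated otherwise, constants depend only on $a,b,R,R_1$ and the basis. They never depend on $n$, $\lambda$ or $M$. Put $R'=(R+R_0)/2$. We use the following standard facts (Giné and Nickl, 2016; Runst and Sickel, 1996).

- $\sum_{k\le N}\phi_k^2\lesssim N$ for $N\ge1$, and $W^r$ embeds in $C(\Omega)$ for $r>1/2$.
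- $\|fg\|_r\lesssim\|f\|_a\|g\|_r$ for $0\le r\le a$.
- $\|1/p\|_a\lesssim1$ for $p\in\mathcal B_{R'}$.

We also use the interpolation inequality $\|f\|_{(1-t)r+tr'}\le\|f\|_r^{1-t}\|f\|_{r'}^t$ for $0\le t\le1$, which is Hölder's inequality.

**Theorem A.1.** *Fix a setting, and let $r_{\rm KL}(n,\lambda)$ and $r_{\rm IPM}(n,\lambda)$ be its entries in Theorem 4.1.*

1. *For every $n$ and every instance there is a random variable $Z$ with $\mathbb EZ\le C$ such that, almost surely, for all $\lambda\in[0,\infty]$ and all minimizers,*
$$\mathrm{KL}(\hat p_\lambda)\le Z\,r_{\rm KL}(n,\lambda),\qquad d_{\mathcal F}(\hat p_\lambda,p^*)\le Z\,r_{\rm IPM}(n,\lambda).$$
2. *There are $c,n_0>0$ such that, for $n\ge n_0$, $\lambda\in[0,\infty]$ and any measurable rule for selecting a minimizer,*
$$\sup\mathbb E\,\mathrm{KL}(\hat p_\lambda)\ge c\,r_{\rm KL}(n,\lambda),\qquad\sup\mathbb E\,d_{\mathcal F}(\hat p_\lambda,p^*)\ge c\,r_{\rm IPM}(n,\lambda),$$
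*where the suprema run over the instances of the setting.*

Write $\hat p=\hat p_\lambda$, $D(p)=d_{\mathcal F}(p,\tilde\mu_n)$ and $\ell(p)=\int\log(p^*/p)\,d\hat\mu_n$. Then $\hat p$ minimizes $\mathcal J=D/\lambda+\ell$ if $0<\lambda\le\infty$, and $\mathcal J=D$ if $\lambda=0$.

Let $\zeta=\hat\mu_n-p^*$ and $\tilde\zeta=\tilde\mu_n-p^*$. Define the random noise level $\sigma$ and two associated scales by
$$\sigma^2=\max\Big\{\frac1n,\ \sup_{N\ge1}\frac1N\sum_{k\le N}(\zeta_k^2+\tilde\zeta_k^2)\Big\},\qquad N_\sigma=\sigma^{-\frac2{2a+1}},\qquad\epsilon_\sigma^2=\sigma^2N_\sigma=N_\sigma^{-2a}.$$
For $z\in\{\zeta,\tilde\zeta\}$, $r\in\{a,b\}$ and real $N>0$, we have
$$\|P_Nz\|_0\le\sigma N^{1/2},\qquad\|P_Nz\|_a\le\sigma N^{a+1/2},\qquad\|z-P_Nz\|_{-r}\lesssim\sigma(N\vee1)^{1/2-r}.\tag{A.1}$$
The last bound follows by summing over dyadic blocks. In particular $\|z\|_{-b}\lesssim\sigma$.

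**Lemma A.2.** *If $\|p^*\|_a\lesssim1$, then $\mathbb E\sigma^2\lesssim1/n$.*

*Proof.* The centered vectors $V_i=(\phi_k(X_i)-p_k^*)_{1\le k\le N}$ satisfy $|V_i|^2\lesssim N$ and have covariance $\Sigma\preceq\|p^*\|_\infty I$. Moreover,
$$n\sum_{k\le N}\zeta_k^2=\frac1n\sum_i|V_i|^2+U_N,\qquad U_N=\frac1n\sum_{i\ne j}V_i\cdot V_j,\qquad\mathbb EU_N^2\le2\,\mathrm{tr}\,\Sigma^2\lesssim N.\tag{A.2}$$
Hence $\mathbb E\sup_j2^{-j}|U_{2^j}|\lesssim\sum_j2^{-j/2}\lesssim1$. Rounding $N$ up to a power of two handles $\zeta$.

The sequence $\tilde\zeta_k$ equals $\zeta_k$ for $k\le M$ and $-p_k^*$ for $k>M$. The latter terms occur only when $N>M$, and their squares sum to at most $CM^{-2a}\le CM/n$. ∎

**Lemma A.3.** *(i) In Setting I there is $\Gamma\ge0$ with $\mathbb E\Gamma\lesssim\epsilon_n^2$ such that, for all $p\in\mathcal Q$,*
$$|\ell(p)-\mathrm{KL}(p)|\le\tfrac12\mathrm{KL}(p)+\Gamma .$$
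*(ii) Suppose $p^*$ and $p=p^*+h$ lie in $\mathcal B_{R'}$. Define $N(h)$ by $\|h\|_a^2=\sigma^2N(h)^{2a+1}$. Then $\mathrm{KL}(p)\asymp\|h\|_0^2$ and*
$$|\ell(p)-\mathrm{KL}(p)|\le\tfrac12\mathrm{KL}(p)+C\sigma^2N(h),\qquad\sigma^2N(h)\lesssim\epsilon_\sigma^2 .$$

*Proof.* Write $p=p^*e^g$. Then $\ell(p)-\mathrm{KL}(p)=-\langle\zeta,g\rangle$. Since $g$ is uniformly bounded,
$$\mathrm{KL}(p)=\int(e^g-1-g)p^*\asymp\|g\|_{L_2(p^*)}^2\gtrsim\|p-p^*\|_0^2 .\tag{A.3}$$
The last inequality is an equivalence when $p^*$ is bounded below.

(i) Let $N=\lceil n^{1/(2a+1)}\rceil$. Let $Y$ be the norm of the functional $\zeta$ on $\mathrm{span}(\phi_0,\dots,\phi_N)\subset L_2(p^*)$. Expanding in an orthonormal basis of this space gives $\mathbb EY^2\le(N+1)/n\lesssim\epsilon_n^2$. Also $\|g-P_Ng\|_{L_2(p^*)}\lesssim N^{-a}\le\epsilon_n$. By (A.1) and (A.3),
$$|\langle\zeta,g\rangle|\le Y(\|g\|_{L_2(p^*)}+C\epsilon_n)+C\sigma N^{1/2-a}\le\tfrac12\mathrm{KL}(p)+C(Y^2+\epsilon_n^2+\sigma N^{1/2-a}).$$
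Take $\Gamma$ to be the last term and apply Lemma A.2.

(ii) The identity $g=h\int_0^1(p^*+th)^{-1}dt$ gives $\|g\|_r\lesssim\|h\|_r$ for $r=0,a$. By (A.1) with $N=N(h)$,
$$|\langle\zeta,g\rangle|\lesssim\sigma N^{1/2}\|h\|_0+\sigma N^{1/2-a}\|h\|_a=\sigma N^{1/2}\|h\|_0+\sigma^2N .$$
Young's inequality gives the bound. Finally, $N(h)\lesssim N_\sigma$ because $\|h\|_a\le2R'$. ∎

## B Proof of the upper bounds

Put $h=\hat p-p^*$ and $\Delta=D(p^*)\lesssim\sigma$. We prove the bounds with $\sigma$ in place of $n^{-1/2}$, and with $\Gamma$ or $\epsilon_\sigma^2$ in place of $\epsilon_n^2$. No power of $\sigma$ above two or of $\Gamma$ above one appears. Part 1 of Theorem A.1 therefore follows with $Z=C(n\sigma^2+\Gamma/\epsilon_n^2)$.

### B.1 Settings I and II

For finite $\lambda$ we have $D(\hat p)+\lambda\ell(\hat p)\le\Delta$. Lemma A.3(i) gives
$$\mathrm{KL}(\hat p)\le2\Gamma+2\Delta/\lambda,\qquad D(\hat p)\le\Delta+\lambda\Gamma,\qquad d_{\mathcal F}(\hat p,p^*)\le2\Delta+\lambda\Gamma.\tag{B.1}$$

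For every $\lambda\in[0,\infty]$, either $\ell(\hat p)\le0$ or $D(\hat p)\le\Delta$. In the first case $\mathrm{KL}(\hat p)\le2\Gamma$, and so $d_{\mathcal F}(\hat p,p^*)\le\|h\|_0\lesssim\sqrt\Gamma$. In the second case $d_{\mathcal F}(\hat p,p^*)\le2\Delta$. Since $\mathrm{KL}(\hat p)\lesssim1$ always holds, this settles Setting I.

In Setting II, the second case also gives
$$\mathrm{KL}(\hat p)\lesssim\|h\|_0^2\le\|h\|_{-b}^{\frac{2a}{a+b}}\|h\|_a^{\frac{2b}{a+b}}\lesssim\sigma^{\frac{2a}{a+b}} .$$

### B.2 The KL error in Setting III

The functional $\mathcal J$ is convex and continuous near $\mathcal B_{R'}$ in the affine space $\{p\in W^a:p_0=1\}$. By optimality over the ball, it has a subgradient at $\hat p$ of the form
$$w\mapsto-\tau\langle\hat p-1,w\rangle_a,\tag{B.2}$$
where $\tau\ge0$, and $\tau=0$ unless $\|\hat p-1\|_a=R$. Put
$$S=\tfrac12\big(\|h\|_a^2+R^2-\|p^*-1\|_a^2\big),\qquad\text{so that}\qquad\tfrac12\|h\|_a^2\le S\le3R^2 .$$
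If $\tau>0$, then $\langle\hat p-1,h\rangle_a=S$. Consequently,
$$\mathcal J(\hat p)+\tau(S-R\|w\|_a)\le\mathcal J(p^*+w)\qquad\text{whenever }p^*+w\in\mathcal B_{R'}.\tag{B.3}$$
This allows us to compare $\hat p$ with densities outside the generator class.

We may assume $S>0$. Fix $\kappa>0$ with $\kappa R\le1/2$ and $3\kappa R^2\le R'-R$. Define $N$ by $\sigma N^{a+1/2}=\kappa S$, so that $N\lesssim N_\sigma$. Put $\bar N=N\vee1$, $w=P_N\tilde\zeta$ and $q=p^*+w$. By (A.1), $\|w\|_a\le\kappa S$ and $\|w\|_0\lesssim\epsilon_\sigma$. Now (B.3), (A.1) and Lemma A.3(ii) yield
$$\mathcal J(\hat p)+\tau S/2\le\mathcal J(q),\qquad D(q)\lesssim\sigma\bar N^{1/2-b},\qquad\ell(q)\le C\epsilon_\sigma^2.\tag{B.4}$$

Hence $\ell(\hat p)\le\ell(q)$ or $D(\hat p)\le D(q)$. In the first case $\mathrm{KL}(\hat p)\lesssim\epsilon_\sigma^2$. In the second case,
$$\|h-w\|_{-b}\le2D(q),\qquad\|h-w\|_a^2\lesssim S\lesssim\sigma\bar N^{a+1/2},\tag{B.5}$$
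and interpolation gives
$$\|h-w\|_0^2\lesssim\sigma^{\frac{2a+b}{a+b}}\,\bar N^{\frac{2a+b-2ab}{2a+2b}} .$$
The right side is monotone in $\bar N$ and equals $\epsilon_\sigma^2$ at $\bar N=N_\sigma$. Either $\bar N=1$ or $1\le\bar N\lesssim N_\sigma$, so
$$\mathrm{KL}(\hat p)\lesssim\epsilon_\sigma^2+\sigma^{\frac{2a+b}{a+b}} .$$
Together with Appendix B.1, this is the required bound.

### B.3 The IPM error in Setting III

The case $\lambda=0$ follows from (B.1), so let $\lambda>0$. Put
$$u=\hat p-\tilde\mu_n=h-\tilde\zeta,\qquad\rho=\|u\|_{-b}=D(\hat p),\qquad\Delta'=\|\tilde\zeta-\zeta\|_{-b}\lesssim\sigma M^{1/2-b}.$$
The next lemma inverts the first-order condition.

**Lemma B.1.** *Suppose $\rho>0$, and let $y=\min\{1,\lambda\rho\}$. For every $L>0$,*
$$\|P_Lu\|_{-b}\le2\Delta'+C\tau\big(y^{\frac{b-a}{2b}}+\mathbf 1_{\{b<a\}}L^{a-b}\big).$$

*Proof.* Let $x=\lambda\rho\in(0,\infty]$ and $(\Lambda w)_k=k^{-2b}w_k$ for mean-zero $w$. Since $\rho>0$, $\mathcal J$ is differentiable at $\hat p$. For mean-zero $w\in W^a$ we have $-\int(w/\hat p)\,d\hat\mu_n=\langle h-\zeta,w/\hat p\rangle$. Thus (B.2) reads
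$$x^{-1}\langle u,\Lambda w\rangle+\langle h-\zeta,w/\hat p\rangle=-\tau\langle\hat p-1,w\rangle_a.\tag{B.6}$$

Take $f\in\mathrm{span}\{\phi_k:1\le k\le L\}$ with $\|f\|_b\le1$. The Lax–Milgram theorem on the mean-zero subspace of $L_2$ provides $w$ with
$$x^{-1}\Lambda w+w/\hat p=f+\text{constant}.\tag{B.7}$$
Pairing with $w$ and using $\hat p\le2$ gives
$$x^{-1}\|w\|_{-b}^2+\tfrac12\|w\|_0^2\le\|w\|_{-b}\le\|w\|_0 .$$
It follows that $\|w\|_{-b}\le x$, $\|x^{-1}\Lambda w\|_b\le1$ and $\|w\|_0^2\le4y$.

Put $v=f-x^{-1}\Lambda w=w/\hat p-\int w/\hat p$. Then $\|v\|_b\le2$ and $\|v\|_0\lesssim\sqrt y$. Since $w=\hat p\,(v-\int\hat pv)$, we also have $\|w\|_r\lesssim\|v\|_r$ for $0\le r\le a$.

If $b\ge a$, interpolation gives $\|w\|_a\lesssim\|v\|_0^{1-a/b}\|v\|_b^{a/b}\lesssim y^{(b-a)/(2b)}$.

If $b<a$, then $w\in W^r$ implies $v,w\in W^{\min(r+2b,a)}$, so $w\in W^a$ by iteration. Interpolating between $-b$ and $a$,
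$$\|w\|_a\lesssim\|f\|_a+x^{-1}\|w\|_{a-2b}\le L^{a-b}+(\|w\|_a/x)^{\frac{a-b}{a+b}} .$$
Solving this inequality gives $\|w\|_a\lesssim L^{a-b}+x^{(b-a)/(2b)}\le L^{a-b}+y^{(b-a)/(2b)}$.

Finally, pair (B.7) with $h-\zeta=u+\tilde\zeta-\zeta$, which annihilates constants. By (B.6),
$$\langle u,f\rangle=-\tau\langle\hat p-1,w\rangle_a+\langle\tilde\zeta-\zeta,\ x^{-1}\Lambda w-f\rangle\le\tau R\|w\|_a+2\Delta' .$$
Taking the supremum over $f$ proves the lemma. ∎

If $\rho\le4(\Delta+2\Delta')$, then $\|h\|_{-b}\lesssim\sigma$ and we are done. Suppose otherwise, so that $\|h\|_{-b}\asymp\rho$. Put $V=\sigma^2N(h)$. Inequality (B.3) with $w=0$ and Lemma A.3(ii) give
$$\rho/\lambda+\|h\|_0^2+\tau\|h\|_a^2\lesssim V .$$
Using $\rho\lesssim\|h\|_0$ and the definition of $N(h)$, we obtain
$$V\gtrsim\max\{\rho/\lambda,\rho^2\}=\rho^2/y,\qquad\tau\lesssim(\sigma^2/V)^{2a}.$$

Choose $L=(4\|h\|_0/\rho)^{1/b}$. Then $\|u-P_Lu\|_{-b}\le\rho/4+\Delta$, and Lemma B.1 implies
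$$\rho\lesssim(\sigma^2/V)^{2a}\Big(y^{\frac{b-a}{2b}}+\mathbf 1_{\{b<a\}}(V/\rho^2)^{\frac{a-b}{2b}}\Big).$$
Both terms are decreasing powers of $V$, because $(a-b)/(2b)<2a$. Substituting $V\gtrsim\rho^2/y$ gives
$$\rho^{4a+1}\lesssim\sigma^{4a}y^{\beta/(2b)} .$$
Now use $y\le1$ and $y\le\lambda\rho$ in turn, together with $\alpha+\beta=2b(4a+1)$:
$$\rho\lesssim\min\big\{\sigma^{\frac{4a}{4a+1}},\ (\sigma^{8ab}\lambda^\beta)^{1/\alpha}\big\}.$$
At $\sigma=n^{-1/2}$ the right side equals $\eta_n\min\{1,\lambda\eta_n\}^{\beta/\alpha}$. This completes part 1 of Theorem A.1. ∎

## C Proof of the lower bounds

For small $c$, the densities $1+cn^{-1/2}\sum_{1\le k\le n^{1/(2a+1)}}\pm\phi_k$ lie in $\mathcal B_R$. Changing one sign gives KL divergence $O(c^2)$ between the laws of the samples. Assouad's lemma and Le Cam's two-point method (Tsybakov, 2009, Chapter 2) therefore give the classical bounds
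$$\sup_{p^*\in\mathcal B_R}\mathbb E\|\hat p-p^*\|_0^2\gtrsim\epsilon_n^2,\qquad\sup_{p^*\in\mathcal B_R}\mathbb E|\langle\hat p-p^*,\phi_1\rangle|\gtrsim n^{-1/2}$$
for every estimator. These account for the first term of each entry in Theorem 4.1.

Let $r$ denote the second term of the entry under consideration. We may assume that $r$ is at least $C_1$ times the first term, where $C_1\ge1$ is a constant of our choice. In each case we construct an instance in which, with probability bounded below, every minimizer has error $\gtrsim r$. Throughout, $n$ exceeds a constant that does not depend on $\lambda$.

**Lemma C.1.** *There is $C_0$ with the following property. For each $T>0$ there are $c_T,C_T>0$ such that, for all large $n$ and all $p^*\in\mathcal B_R$, with probability at least $c_T$,*
$$\|\tilde\zeta-Tn^{-1/2}\phi_1\|_{-b}\le C_0n^{-1/2},\qquad\sigma\le C_Tn^{-1/2}.$$

*Proof.* For large $n$, $p'=p^*+Tn^{-1/2}\phi_1$ lies in $\mathcal B_{R'}$. The first event is $\{\|\tilde\mu_n-p'\|_{-b}\le C_0n^{-1/2}\}$. By Lemma A.2 it has probability at least $1/2$ under $p'$, for some $C_0$ independent of $T$.

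The likelihood ratio of the two samples has second moment at most $(1+CT^2/n)^n\le e^{CT^2}$ under $p^*$. By Cauchy–Schwarz, the event has probability at least $e^{-CT^2}/4$ under $p^*$. Markov's inequality adds the bound on $\sigma$. ∎

**Lemma C.2.** *There is $c_0\in(0,1)$ such that, for $p^*\in\mathcal B_R$ and integers $1\le N\le\sqrt n$, the following holds with probability at least $c_0$. We have $\sigma\lesssim n^{-1/2}$, and there is $v\in\mathrm{span}\{\phi_k:N<k\le2N\}$ with $\|v\|_0\le\sqrt{N/n}$ such that*
$$\ell(p^*+v+w)\le-c_0N/n$$
*for every $w\in\mathrm{span}\{\phi_1,\dots,\phi_N\}$ with $\|w\|_0\le c_0\sqrt{N/n}$ and $p^*+v+w\in\mathcal B_R$.*

*Proof.* For $k\ge1$, the variable $\xi_k=\int(\phi_k/p^*)\,d\hat\mu_n$ is centered with variance $\asymp1/n$. The decomposition (A.2), applied to the functions $\phi_k/p^*$, shows that $\sum_{N<k\le2N}\xi_k^2$ has second moment $O(N^2/n^2)$. By the Paley–Zygmund inequality, this sum is at least $cN/n$ with probability bounded below.

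The empirical Gram matrix of $\phi_1,\dots,\phi_{2N}$ has a mean of bounded operator norm. Its expected squared Frobenius distance from that mean is $O(N^2/n)=O(1)$. By Markov's inequality, on an event whose probability is still bounded below, we also have
$$\sigma\lesssim n^{-1/2},\qquad\sum_{1\le k\le2N}\xi_k^2\lesssim N/n,\qquad\int f^2d\hat\mu_n\lesssim\|f\|_0^2\ \text{ on }\mathrm{span}\{\phi_1,\dots,\phi_{2N}\}.$$
Set $v=\kappa\sum_{N<k\le2N}\xi_k\phi_k$. When $1+z$ is bounded away from zero, $-\log(1+z)\le-z+Cz^2$. Applying this to $z=(v+w)/p^*$ gives
$$\ell(p^*+v+w)\le(-c\kappa+C\kappa^2+Cc_0+Cc_0^2)N/n .$$
Choose $\kappa$ small, and then $c_0$. ∎

### C.1 The KL error in Settings I and II

Here $r\ge C_1\epsilon_n^2$, $\lambda<\infty$ and $\lambda r\le n^{-1/2}$. In Setting I take $\mathcal F=\{\pm\phi_1\}$ and $K=2$. In Setting II take $K=\lceil n^{1/(2a+2b)}\rceil$. Let $T=2C_0+3$ and $\omega=\sqrt{c_1r}$, and set
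$$p^*=1,\qquad q=1+Tn^{-1/2}\phi_1+\omega\phi_K,\qquad\mathcal Q=\{1,q\}.$$
For small $c_1$, in both settings $\omega K^a\le R/2$ and $\sup_{f\in\mathcal F}\langle\omega\phi_K,f\rangle\le n^{-1/2}$. In particular $q\in\mathcal B_R$.

On the event of Lemma C.1,
$$D(1)\ge(C_0+3)n^{-1/2},\qquad D(q)\le(C_0+1)n^{-1/2}.$$
By Lemma A.3(ii), $\lambda\ell(q)\le C\lambda(\omega^2+\epsilon_n^2)\le C(c_1+1/C_1)n^{-1/2}$. This is at most $n^{-1/2}$ for small $c_1$ and large $C_1$. Then $\hat p=q$, and $\mathrm{KL}(q)\gtrsim r$.

For Remark 4.2, fix $\lambda<\infty$. Take $p^*=1$, $\mathcal F=\{\pm\phi_1\}$ and $\mathcal Q=\{1+t^2\phi_1+\kappa t\phi_2:0\le t\le t_0\}$, with $\kappa$ and $t_0$ small. On the event of Lemma C.1 with $T=C_0+1$, we have $\tilde\zeta_1\asymp n^{-1/2}$. By Lemma A.3(ii), the value of $D+\lambda\ell$ at $t^2=\tilde\zeta_1$ is at most $C\lambda(\kappa^2\tilde\zeta_1+\epsilon_n^2)$. For $t^2\le\tilde\zeta_1/2$ it is at least $\tilde\zeta_1/2-C\lambda\epsilon_n^2$. If $C\lambda\kappa^2\le1/4$, then for large $n$ every minimizer has $t^2>\tilde\zeta_1/2$, and hence KL error at least a constant times $n^{-1/2}$.

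### C.2 The IPM error in Settings I and II

It suffices to treat Setting II. Here $r\ge C_1n^{-1/2}$, $r\le\epsilon_n$ and $r/\lambda\le\epsilon_n^2$. Let $N=\lfloor c_2n^{1/(2a+1)}\rfloor$, with $c_2\le1$ so small that $(2N)^a\sqrt{N/n}\le R/2$. Put $\omega=c_1r$ and
$$p^*=1,\qquad\mathcal Q=\{1\}\cup\{p\in\mathcal B_R:p_1=\omega\}.$$
On the event of Lemma C.2, for small $c_1$, the density $q=1+v+\omega\phi_1$ belongs to $\mathcal Q$ and satisfies $\ell(q)\le-c_0N/n$. Since $\|v\|_{-b}\le n^{-1/2}$, we have $D(q)\le Cn^{-1/2}+\omega$. For small $c_1$ and large $C_1$,
$$\mathcal J(q)\le(C/C_1+c_1)\epsilon_n^2-c_0N/n<0\le\mathcal J(1).$$
Thus $\hat p\ne1$, and $d_{\mathcal F}(\hat p,p^*)\ge\omega$.

### C.3 The KL error in Setting III

Again $r\ge C_1\epsilon_n^2$, $\lambda<\infty$ and $\lambda r\le n^{-1/2}$. With $c_1\le1$, put
$$A=\max\{1,\,8R(2C_0+4)\},\qquad s^2=An^{-1/2},\qquad K=\big\lceil(s^2/(c_1r))^{1/(2a)}\big\rceil,\qquad\omega=sK^{-a}.$$
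Since $r\le n^{-(2a+b)/(2a+2b)}$, we have $K\ge2$, $4^{-a}c_1r\le\omega^2\le c_1r$, and
$$\omega K^{-b}\le A^{1/2}(c_1/A)^{\frac{a+b}{2a}}n^{-1/2}\le n^{-1/2}.$$
Consider the two boundary points
$$p^*=1+\sqrt{R^2-s^2}\,\phi_1+\omega\phi_K,\qquad q=1+R\phi_1 .$$
Apply Lemma C.1 with $T=A/R$, and put $t=\sqrt{R^2-s^2}+s^2/R\ge R$. On the resulting event,
$$\|\tilde\mu_n-1-t\phi_1\|_{-b}\le(C_0+1)n^{-1/2}.$$

Suppose $p\in\mathcal B_R$ has $p_K\ge\omega/2$. The norm constraint forces $p_1\le\sqrt{R^2-s^2/4}\le R-s^2/(8R)$. Hence
$$D(p)-D(q)\ge(t-p_1)-(t-R)-2(C_0+1)n^{-1/2}\ge2n^{-1/2}.$$
On the other hand, $\|q-p^*\|_0^2\lesssim\omega^2+1/n$. By Lemma A.3(ii), for small $c_1$ and large $C_1$,
$$\lambda(\ell(q)-\ell(p))\le C\lambda(\omega^2+\epsilon_n^2)\le C(c_1+1/C_1)n^{-1/2}\le n^{-1/2}.$$
So $p$ is not a minimizer. Every minimizer therefore has $\|\hat p-p^*\|_0\ge\omega/2$, which gives $\mathrm{KL}(\hat p)\gtrsim r$.

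### C.4 The IPM error in Setting III

Here $r\ge n^{-1/2}$, so $\lambda>0$. Put $\nu=4a+1$ and $J_0=\max\{1,(\lambda\eta_n)^{-\nu/\alpha}\}$. Then
$$r=\eta_nJ_0^{-\beta/\nu},\qquad\lambda\eta_nJ_0^{\alpha/\nu}\ge1 .$$
Fix $c_2>0$ with $4^ac_2^{\nu/2}\le c_0R$. For a constant $A\ge1$ to be chosen, let
$$J=\lceil AJ_0\rceil,\qquad N=\lfloor c_2(nJ^{2a})^{1/\nu}\rfloor,\qquad H^2=4^aN^{2a+1}/n .$$
The bound $r\ge n^{-1/2}$ gives $J_0\le n^{1/(2\beta)}$, and $2\beta>2a+1$ because $b>1/2$. Thus $J=o(n^{1/(2a+1)})$ uniformly in $\lambda$. For large $n$ it follows that $J\le N\le\sqrt n$ and $H\le R$.

We have $\sqrt{N/n}\asymp\eta_nJ^{a/\nu}$ and $\alpha-\beta=2a$. Hence, with constants independent of $A$,
$$J^{-a-b}N^{2a+1}/n\asymp J^{-b}\sqrt{N/n}\asymp A^{-\beta/\nu}r,\qquad N/n\gtrsim A^{2a/\nu}r/\lambda.\tag{C.1}$$

Take $p^*=1+RJ^{-a}\phi_J$ and work on the event of Lemma C.2. Put $w=-(H^2/R)J^{-a}\phi_J$ and $q=p^*+v+w$. The choice of $c_2$ gives $\|w\|_0\le c_0\sqrt{N/n}$. Since $\|v\|_a\le H$,
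$$\|q-1\|_a^2\le(R-H^2/R)^2+H^2\le R^2 .$$
So $q\in\mathcal B_R$ and $\ell(q)\le-c_0N/n$.

By (C.1), $D(q)\lesssim n^{-1/2}+J^{-b}\sqrt{N/n}\lesssim r$. We can therefore fix $A$ so large that $D(q)/\lambda\le c_0N/(2n)$. Then
$$\ell(\hat p)\le\mathcal J(\hat p)\le\mathcal J(q)\le-c_0N/(2n).$$
Let $h=\hat p-p^*$. Lemma A.3(ii) gives $\ell(\hat p)\ge-C\sigma^2N(h)$, and $\sigma^2\asymp1/n$ on our event. Hence $N(h)\gtrsim N$, that is, $\|h\|_a^2\gtrsim N^{2a+1}/n$.

The constraint $\|p^*-1+h\|_a\le R$ reads $2RJ^ah_J+\|h\|_a^2\le0$. By (C.1),
$$d_{\mathcal F}(\hat p,p^*)\ge J^{-b}|h_J|\gtrsim J^{-a-b}N^{2a+1}/n\gtrsim r .$$
This completes the proof of Theorem A.1. ∎

## D Proofs of the remaining results

**Proof of Theorem 4.3.** We have $\mathbb E\Delta^2\le\kappa_b^2/n$. By Markov's inequality, $\Delta\le t$ and $\Gamma\le C\epsilon_n^2/\delta$ with probability at least $1-2\delta$.

On this event, (B.1) shows that every $\lambda$ with $\lambda\Gamma\le t$ passes the test. So the rule stops at some $\hat\lambda$, and either $\hat\lambda=n$ or $2\hat\lambda\Gamma>t$. Applying (B.1) again gives
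$$\mathrm{KL}(\hat p)\le6\Gamma+2t/n\lesssim\epsilon_n^2/\delta .$$
The triangle inequality gives $d_{\mathcal F}(\hat p,p^*)\le3t$. ∎

**Proof of Theorem 4.4.** We use the notation of Appendices B.2 and B.3, and let constants depend on $R-\|p^*-1\|_a$. Now $S\asymp1$ and $N\asymp N_\sigma$, so (B.4) gives $D(q)\lesssim r:=N_\sigma^{-a-b}$. In the second case of Appendix B.2, (B.5) and interpolation yield $\|h-w\|_0^2\lesssim r^{2a/(a+b)}=\epsilon_\sigma^2$. Hence $\mathrm{KL}(\hat p)\lesssim\epsilon_\sigma^2$ in both cases.

We next show that $\rho\lesssim r+\epsilon_\sigma^2$. We may suppose $\rho>\max\{2D(q),r\}$, which excludes $\lambda=0$. By (B.4) and Lemma A.3(ii), $\rho/\lambda+\tau\lesssim\epsilon_\sigma^2$. In particular $\lambda\rho\gtrsim r^2/\epsilon_\sigma^2=N_\sigma^{-2b}$.

Take $L=N_\sigma$, and note that $L\le n^{1/(2a+1)}\le M$. By (A.1), $\|u-P_Lu\|_{-b}+\Delta'\lesssim r$. Lemma B.1 now gives
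$$\rho\lesssim r+\epsilon_\sigma^2(1+N_\sigma^{a-b})\lesssim r+\epsilon_\sigma^2 .$$
Finally, $d_{\mathcal F}(\hat p,\hat\mu_n)\le\rho+\Delta'$. None of these bounds depends on $\lambda$, and $\sigma=O_{\mathbb P}(n^{-1/2})$. The last assertion follows from the central limit theorem. ∎

**Proof of Proposition 4.5.** Let $g=\log(\hat p/p^*)$ and $\xi_n=\|g\|_\infty$. The inclusions are then immediate. By (A.3) and Theorem A.1, $\|g\|_0=O_{\mathbb P}(\epsilon_n)$. Cauchy–Schwarz and the bound $\sum_{k\le N}\phi_k^2\lesssim N$ give
$$\|g\|_\infty\lesssim N^{1/2}\|g\|_0+N^{1/2-a}\|g\|_a .$$
Taking $N=n^{1/(2a+1)}$ finishes the proof. ∎
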